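# An Exact Weighted Turán Theorem and a Bound for Locally Repairable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally repairable code (LRC) is an $[n,k]$ linear code in which every symbol is a linear function of at most $r$ others. Put $n_1=\lceil n/(r+1)\rceil$ and $n_2=n_1(r+1)-n$. Wang and Zhang found the largest minimum distance of LRCs with $n_2<n_1$. This paper treats large $n_2$. First, for all integers $N\ge K\ge2$ and $s$, we determine the largest total weight of an integer-weighted graph on $N$ vertices in which any $K$ vertices span weight at most $s$. This replaces the $O(N)$ error term in the weighted Turán theorem of Füredi and Kündgen by an exact formula. Then the formula is turned into an explicit upper bound on the minimum distance of LRCs. Finally, explicit codes over $\mathbb F_{2^{n-n_1}}$ are shown to attain this bound for all $r<k\le nr/(r+1)$ whenever $n_2\ge(n_1-2)\binom{n_1}{2}$. They also attain it, for all such $k$, at almost all lengths when $r/(n\log n)^{2/3}\to\infty$.

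## I. Introduction

A storage system protected by an erasure code has two tasks. It must survive many simultaneous failures, and it must rebuild a single failed node by reading few others. The first ability is measured by the minimum distance $d$, and the second by the locality $r$. Let $D(n,k,r)$ be the largest minimum distance, over all finite fields, of an $[n,k]$ linear code in which every coordinate has locality $r$. Write
$$n_1=\Big\lceil \frac n{r+1}\Big\rceil,\quad n_2=n_1(r+1)-n,\quad k_1=\Big\lceil\frac kr\Big\rceil,\quad k_2=k_1r-k .$$
Gopalan et al. [1] proved that
$$D(n,k,r)\le d^*:=n-k-k_1+2. \tag{1}$$

Equality holds when $n_2=0$ [2], [3], but it can fail otherwise. Song et al. [4] and Westerbäck et al. [5] decided further cases, and Prakash et al. [6] sharpened (1) by a recursion. Wang and Zhang [7] described the overlaps of repair groups by an integer program. By solving it, they determined $D(n,k,r)$ for every $k$ when $n_2<n_1$, which covers $r\le\sqrt n-1$. They left the case $n_2\ge n_1$ open.

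Khabbazian and Médard [8] showed that $D(n,k,r)=d^*$ exactly when some multigraph with $n_1$ vertices and $n_2$ edges has at most $k_2$ edges on every $k_1$ vertices. They settled several special cases. They also showed that the case $k_2=k_1-1$ contains the extremal problem for graphs of large girth, so a formula for all parameters is not in sight.

The multigraph question has a history of its own. Let $\mathrm{ex}_{\mathbb Z}(N,K,s)$ be the largest total weight of a graph on $N$ vertices, with integer weights of either sign, in which any $K$ vertices span weight at most $s$. Bondy and Tuza [9] studied this function as a generalization of Turán's theorem, and Kuchenbrod [10] determined it for $K\le7$. Füredi and Kündgen [11] proved that
$$\mathrm{ex}_{\mathbb Z}(N,K,s)=m\binom N2+O(N) \tag{2}$$
for an explicit rational $m=m(K,s)$, and they found exact values in many cases. To our knowledge, no exact formula for all $N,K,s$ was known. Codes call for one, because a single edge decides between $d^*$ and $d^*-1$, and because $K$ is comparable to $N$ at constant rate.

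### A. Our Contribution

Our first result is that formula (Theorem 12). Let $N\ge K\ge 2$ and $s$ be integers. Let $m$ be the largest real number with $\sum_{i=0}^{K-1}\lceil mi\rceil\le s$. It is rational, and we denote its denominator by $q$. Put
$$N'=\Big\lceil \frac Nq\Big\rceil,\quad K'=\Big\lceil \frac Kq\Big\rceil,\quad x=s-\sum_{i=0}^{K-1}\lceil mi\rceil,\quad b=K'-1-x,\quad \ell=\Big\lfloor \frac xb\Big\rfloor. \tag{3}$$
Then
$$\mathrm{ex}_{\mathbb Z}(N,K,s)=\sum_{i=0}^{N-1}\lceil mi\rceil+x+\max\left\{\Big\lfloor\frac{\ell(N'-K'+1)}{\ell+1}\Big\rfloor,\ \min\{N'-K',\,x+1-b\}\right\}. \tag{4}$$
There is no assumption that $N$ is large. The same formula holds for multigraphs when $s\ge(K-2)\binom K2$.

The second result is an explicit bound for codes (Theorem 13). If $n_2$ exceeds the value of (4) at $(N,K,s)=(n_1,k_1,k_2)$, then $d\le d^*-1$.

The third result is that this bound, together with (1), determines $D(n,k,r)$ in the following cases (Theorem 15 and Corollary 16). Here, and throughout, $r<k\le nr/(r+1)$.

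- For every $n$, when $k_2\ge(k_1-2)\binom{k_1}2$.
- For every $k$, when $n_2\ge(n_1-2)\binom{n_1}2$.
- For every $k$, at all but a fraction $O(n_1\log n_1/\sqrt r)$ of the $r+1$ lengths with given $r$ and $n_1$. This fraction tends to zero when $r/(n\log n)^{2/3}\to\infty$.

The optimal codes are explicit. As in [7], their field size is exponential. Outside these cases the bound need not be tight.

### B. Related Work

The equivalence between codes and multigraphs is due to [8]. We include short proofs of both directions, because they give explicit codes. The averaging argument of Lemma 4 and the recursive graphs of Lemma 11 follow [11]; see [12] for a recent account. These two tools alone give (4) when $x=0$.

Balanced forests are the extremal objects in [7] and, for simple graphs, in [13]. Placing a sparse graph inside one class of a Turán graph is also a classical device; see [14]. The codes use linearized polynomials, as in [2] and [7].

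The main new ingredient is the upper bound in (4). It develops the idea of [7] of splitting the repair groups into connected components and optimizing over their sizes. A dense weighted graph has no useful components in the ordinary sense. We construct a substitute for every rational $m$. The resulting pieces interact, so the integer program acquires quadratic terms, and we solve it with these terms present.

### C. Organization

Section II passes from regenerating sets to weighted graphs. Section III proves the upper bound in (4). Section IV proves the lower bound, derives the bound for codes, and compares it with earlier results. Section V constructs the codes, and Section VI concludes. Three technical proofs are given in the appendices.

## II. Regenerating Sets and Weighted Graphs

We assume $1\le r<k\le nr/(r+1)$. For $k\le r$, MDS codes are optimal, and no LRC has rate above $r/(r+1)$ [3]. The assumption gives $k\le n-n_1$ and $2\le k_1\le n_1$. Note also that $0\le n_2\le r$. We write $[n]=\{1,\dots,n\}$.

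A *regenerating set* of coordinate $i$ is a set $R\ni i$ such that symbol $i$ is a linear function of the symbols in $R\setminus\{i\}$. A sequence of regenerating sets has a *nontrivial union* if the coordinate regenerated by each set lies in none of the earlier sets.

**Theorem 1** ([15]; see also [7]). *If an $[n,k,d]$ linear code has $j$ regenerating sets with a nontrivial union of size less than $k+j$, then $d\le n-k+1-j$.*

**Definition 2.** A *weighted graph* on a finite set $V$ assigns an integer $w(vv')$ to each pair of distinct vertices. It is a *multigraph* if no weight is negative. Let $w(S)$ be the sum of the weights inside $S\subseteq V$. The graph is *$(K,s)$-sparse* if $w(S)\le s$ whenever $|S|=K$. The largest value of $w(V)$ over $(K,s)$-sparse weighted graphs on $N$ vertices is $\mathrm{ex}_{\mathbb Z}(N,K,s)$. The largest value over multigraphs is $\mathrm{ex}_{\mathbb N}(N,K,s)$.

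We write $w(S,T)$ for the weight between disjoint sets, and $w(v,S)$ for the weight between $v$ and $S\setminus\{v\}$. The sets $S\cup\{v\}$ and $S\setminus\{v\}$ are abbreviated to $S+v$ and $S-v$. For numbers $y_v$ we put $y(S)=\sum_{v\in S}y_v$.

### A. From a Code to a Multigraph

**Lemma 3** ([8]). *If an $[n,k]$ LRC has distance $d^*$, then $n_2\le \mathrm{ex}_{\mathbb N}(n_1,k_1,k_2)$.*

*Proof.* Repeatedly choose an uncovered coordinate and a regenerating set of size exactly $r+1$ for it. This can be done at least $n_1$ times. Let $R_1,\dots,R_{n_1}$ be the first $n_1$ sets. Every subsequence of them has a nontrivial union.

For each coordinate lying in $j\ge2$ of these sets, join their indices by a path with $j-1$ edges. The resulting multigraph on $[n_1]$ has $n_1(r+1)-|\bigcup R_i|\ge n_2$ edges, and
$$\Big|\bigcup_{i\in S}R_i\Big|\le|S|(r+1)-w(S)\qquad\text{for all }S\subseteq[n_1].$$
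If $|S|=k_1$ and $w(S)>k_2$, the right side is less than $k+k_1$. Theorem 1 then gives $d<d^*$. So the multigraph is $(k_1,k_2)$-sparse. ∎

### B. The Role of Negative Weights

When multiplicities are large, it is natural to measure them from a common level. The deviations from that level can be negative, and this changes the optimum.

**Example 1.** Let $(n,k,r)=(239,180,33)$, so that $(n_1,n_2,k_1,k_2)=(8,33,6,18)$. Subtract $1$ from the weight of every pair. We then need a $(6,3)$-sparse graph of weight $5$ on eight vertices, with all weights at least $-1$.

No forest will do. It would have three components, and the two largest would contain six vertices spanning at least four edges. Instead, take two disjoint stars with three leaves each, and join their centers by an edge of weight $-1$. The total weight is $5$. Six vertices that include both centers span weight $3$, and any other set spans at most $3$. By Theorem 14 below, $D(239,180,33)=d^*=55$.

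Forests and pairs of stars account for the two terms of the maximum in (4). The next section shows that nothing does better.

## III. Upper Bounds on the Total Weight

Fix a rational number $m$ with denominator $q\ge1$. For $j\ge0$ define
$$E_m(j)=\sum_{i=0}^{j-1}\lceil mi\rceil,\qquad F_m(j)=\sum_{i=0}^{j-1}\big(\lfloor mi\rfloor+1\big)=E_m(j)+\Big\lceil \frac jq\Big\rceil .$$
For a set $S$ of vertices in a weighted graph, put
$$t(S)=\Big\lceil\frac{|S|}q\Big\rceil,\qquad u(S)=w(S)-E_m(|S|),\qquad c(S)=F_m(|S|)-w(S).$$
Thus $t=u+c$, and a single vertex has $c=1$. If $m=0$ and the graph is a forest, then $t$, $u$ and $c$ count vertices, edges and components. The bound is derived in three steps.

### A. Deleting and Adding a Vertex

**Lemma 4.** *If $|S|=j\ge2$, then*
$$\sum_{v\in S}c(S-v)\le(j-2)c(S)+j. \tag{5}$$
*In particular, if $c(S)\le b$ for an integer $b\ge1$, then $c(S-v)\le b$ for some $v\in S$.*

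*Proof.* Put $f=\lfloor m(j-1)\rfloor$. Since $\lfloor mi\rfloor+\lfloor m(j-1-i)\rfloor\le f$, we have $2F_m(j)\le j(f+2)$. Also $c(S-v)=c(S)+w(v,S)-f-1$, and $\sum_{v\in S}w(v,S)=2F_m(j)-2c(S)$. Summing over $v$ gives (5). If $c(S)\le b$ and $b\ge1$, the right side of (5) is less than $j(b+1)$. ∎

When the number of vertices is $1$ modulo $q$, taking complements exchanges $u$ and $c$.

**Lemma 5.** *Suppose $|R|\equiv1\pmod q$, and define the integers $y_v=w(v,R)-m(|R|-1)-1$ for $v\in R$. If $R$ is the disjoint union of $S$ and $T$, then $t(S)+t(T)=t(R)$ and*
$$c(S)=c(R)+y(T)-u(T),\qquad u(S)=u(R)-y(T)-c(T). \tag{6}$$

*Proof.* Let $j=|T|$. The first claim follows from $\lceil j/q\rceil+\lceil(1-j)/q\rceil=1$. Since $m(|R|-1)$ is an integer,
$$F_m(|R|)-F_m(|S|)=\sum_{i=0}^{j-1}\big(\lfloor m(|R|-1-i)\rfloor+1\big)=j\big(m(|R|-1)+1\big)-E_m(j).$$
Moreover, $w(R)-w(S)=\sum_{v\in T}w(v,R)-w(T)$. Subtracting gives the first identity in (6). The second follows from $t=u+c$. ∎

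**Definition 6.** A set $R$ is *tight* if $|R|\equiv1\pmod q$ and $y_v\ge0$ for all $v\in R$.

**Lemma 7.** *Let $R$ be tight, and let $x$ be an integer with $t(R)\ge2x+3$. If $S\subseteq R$, $|R\setminus S|\ge2$ and $u(S)>x$, then $u(S+v)>x$ for some $v\in R\setminus S$.*

*Proof.* Put $T=R\setminus S$ and $j=|T|$. By (6), $u(S+v)=u(S)+y_v+c(T)-c(T-v)$ for $v\in T$. Hence (5) gives
$$\sum_{v\in T}u(S+v)\ge j\,u(S)+y(T)+2c(T)-j .$$
By (6) again, $y(T)+c(T)=u(R)-u(S)$ and $c(T)\ge c(R)-u(S)$. The sum is therefore at least $(j-2)u(S)+t(R)-j\ge jx+1$. ∎

### B. From a Weighted Graph to an Integer Programming Problem

If $P$ and $S$ are disjoint and $q$ divides $|P|$, then $F_m(|P|+|S|)=F_m(|P|)+F_m(|S|)+m|P||S|$. Consequently
$$t(P\cup S)=t(P)+t(S),\qquad c(P\cup S)=c(P)+c(S)+m|P||S|-w(P,S). \tag{7}$$
The next lemma supplies the substitute for connected components.

**Lemma 8.** *Every nonempty tight set $R$ has a partition $P_1,\dots,P_g$ such that*

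1. *$q$ divides $|P_i|$ for $i<g$;*
2. *$c(P_i)\le1$ for all $i$;*
3. *the integers $a_{ij}=m|P_i||P_j|-w(P_i,P_j)$, $i\ne j$, are nonnegative.*

*Proof.* We use induction on $|R|$. If $c(R)\le1$, take $g=1$. Otherwise let $P$ be a largest subset of $R$ with $c(P)\le1$, and put $T=R\setminus P$. Both sets are nonempty, and
$$c(P+v)\ge2\qquad\text{for all }v\in T. \tag{8}$$

**Case 1.** $q$ divides $|P|$. By (7) and (8), $w(v,P)\le m|P|$ for every $v\in T$. Hence $w(v,T)\ge m(|T|-1)+1$ for every $v\in T$, so $T$ is tight. Take $P$ as the first part and partition $T$ by induction. Property 3 for pairs involving $P$ follows from $w(v,P)\le m|P|$.

**Case 2.** $q$ does not divide $|P|$. Then $|T|\not\equiv1\pmod q$. So $|T|\ge2$, and $t(T-v)=t(T)$ for $v\in T$. Put $\kappa=c(R)+y(T)-t(T)$. By (6) and tightness,
$$c(P)=\kappa+c(T),\qquad c(P+v)\le\kappa+c(T-v).$$
Thus $c(T)\le1-\kappa$. If $\kappa\le0$, Lemma 4 gives a vertex $v$ with $c(T-v)\le1-\kappa$, contrary to (8). So $\kappa\ge1$.

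Using Lemma 4, delete vertices from $P$ until we first reach a set $P_2$ with $|P_2|\equiv1\pmod q$, keeping $c\le1$ throughout. Put $P_1=R\setminus P_2$. Then $q$ divides $|P_1|$ and $P_1\supseteq T$. Since $t(P_2)=t(P)$, we also have $t(P_1)=t(T)$. By (6),
$$1\ge c(P_2)=c(R)+y(P_1)-t(T)+c(P_1)\ge\kappa+c(P_1),$$
so $c(P_1)\le0$. Finally, (7) gives $a_{12}=c(R)-c(P_1)-c(P_2)\ge0$. ∎

Put $t_i=t(P_i)$ and $c_i=c(P_i)$. By (7), the values of $c$ and $u$ on the union of the parts indexed by $I\subseteq[g]$ are
$$c(I)=\sum_{i\in I}c_i+\sum_{\{i,j\}\subseteq I}a_{ij},\qquad u(I)=\sum_{i\in I}t_i-c(I). \tag{9}$$

### C. An Integer Programming Based Bound

**Proposition 9.** *Let $b\ge1$ and $x\ge0$ be integers, and put $\ell=\lfloor x/b\rfloor$. Let $t_i$, $c_i\le1$ and $a_{ij}=a_{ji}\ge0$ be integers, and define $c$ and $u$ by (9). Suppose that $c([g])>b$, and that*
$$c(I)\le b\ \Longrightarrow\ u(I)\le x\qquad\text{for all }I\subseteq[g]. \tag{10}$$
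*Then*
$$u([g])\le x+\max\big\{\ell\,(c([g])-b),\ x+1-b\big\}.$$

*Proof.* See Appendix A. ∎

**Theorem 10.** *Let $N\ge K\ge2$, $N'=\lceil N/q\rceil$ and $K'=\lceil K/q\rceil$. Let $x$ be an integer with $0\le x\le K'-2$, and put $b=K'-1-x$ and $\ell=\lfloor x/b\rfloor$. Every $(K,E_m(K)+x)$-sparse weighted graph on a set $V$ of $N$ vertices satisfies*
$$u(V)\le x+\max\left\{\Big\lfloor\frac{\ell(N'-K'+1)}{\ell+1}\Big\rfloor,\ \min\{N'-K',\,x+1-b\}\right\}.$$

*Proof.* Every set of $K$ vertices has $u\le x$, that is, $c\ge b+1$. By Lemma 4,
$$c(S)\ge b+1\qquad\text{whenever }|S|\ge K. \tag{11}$$
In particular $u(V)\le N'-b-1=x+N'-K'$. It therefore suffices to prove $u(V)\le\beta(N')$, where $\beta$ is the nondecreasing function
$$\beta(j)=x+\max\left\{\Big\lfloor\frac{\ell(j-K'+1)}{\ell+1}\Big\rfloor,\ x+1-b\right\}.$$
Suppose this fails. Let $R\subseteq V$ be a smallest set with $|R|\ge K$ and $u(R)>\beta(t(R))$. Since $\beta(K')\ge x$, we have $|R|>K$. By minimality, $u(R-v)<u(R)$ for every $v\in R$.

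We first show that $R$ is tight. By (11) and Lemma 4, some $v$ has $c(R-v)\le c(R)$. For this vertex $t(R-v)<t(R)$, so $|R|\equiv1\pmod q$. Now (6) gives $u(R-v)=u(R)-y_v-1$ for every $v$. Hence all $y_v\ge0$.

Next,
$$t(R)=u(R)+c(R)\ge(2x+2-b)+(b+1)=2x+3 .$$
If some $S\subseteq R$ had $|S|<K$ and $u(S)>x$, repeated use of Lemma 7 would extend it to a set of $K$ vertices with $u>x$. This is impossible. Together with (11), it follows that $c(S)\le b$ implies $u(S)\le x$ for all $S\subseteq R$.

Thus the partition of $R$ given by Lemma 8 satisfies the hypotheses of Proposition 9. So either $u(R)-x\le x+1-b$, or
$$u(R)-x\le\ell\,(c(R)-b)=\ell\big(t(R)-K'+1-(u(R)-x)\big).$$
In both cases $u(R)\le\beta(t(R))$, a contradiction. ∎

## IV. The Exact Turán Number and an Explicit Bound

### A. Bound from the Solution of the Weighted Turán Problem

For a rational $\theta\ge0$, define $h(\theta)$ by
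$$h(0)=0,\qquad h(\theta)=1+h(\theta-1)\ \text{ if }\theta\ge1,\qquad h(\theta)=h\Big(\frac{\theta}{1-\theta}\Big)\ \text{ if }0<\theta<1 .$$
For $\theta=p/q$ this recursion is the subtractive Euclidean algorithm on $(p,q)$, and $h$ counts the steps that reduce the numerator. So $h(p/q)\le p$. Also, $h(\theta)$ is at most the sum of the partial quotients of $\theta$.

**Lemma 11.** *Let $m$ be rational with denominator $q$, and let $N\ge0$. There are a weighted graph $w_0$ on a set $V$ of $N$ vertices and a set $X\subseteq V$ of $\lceil N/q\rceil$ vertices such that*

1. *$w_0(V)=E_m(N)$;*
2. *$w_0(S)\le E_m(|S|)$ and $w_0(S)\le F_m(|S|)-|S\cap X|$ for all $S\subseteq V$;*
3. *every weight is at least $\lceil m\rceil-h(\lceil m\rceil-m)$.*

*Proof.* See Appendix B. ∎

For $K\ge2$, the sum $E_m(K)$ is a nondecreasing, left-continuous step function of the real variable $m$. It jumps exactly at the rationals with denominator less than $K$, and just after such a point $m$ its value is $F_m(K)-1$.

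Call the largest $m$ with $E_m(K)\le s$ the *slope* of $(K,s)$. This is the constant in (2). It is the unique rational satisfying
$$E_m(K)\le s\le F_m(K)-2 . \tag{12}$$
In the notation (3), we therefore have $0\le x\le K'-2$ and $b\ge1$.

Call $(K,s)$ *admissible* if its slope $m$, with denominator $q$, satisfies
$$\lceil m\rceil\ge h(\lceil m\rceil-m)+\lceil K/q\rceil-2 . \tag{13}$$
The right side is at most $q+K'-3\le q(K'-1)-1\le K-2$, where the first inequality is $(q-1)(K'-2)\ge0$. If $s\ge(K-2)\binom K2$, then $m\ge K-2$, so $(K,s)$ is admissible.

**Theorem 12.** *Formula (4) holds for all integers $N\ge K\ge2$ and $s$. If $(K,s)$ is admissible, in particular if $s\ge(K-2)\binom K2$, then $\mathrm{ex}_{\mathbb N}(N,K,s)=\mathrm{ex}_{\mathbb Z}(N,K,s)$ for all $N\ge K$.*

*Proof.* The upper bound in (4) is Theorem 10. For the lower bound, take $w_0$ and $X$ from Lemma 11, so that $|X|=N'$. Let $\Gamma$ be a weighted graph on $X$ such that
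$$\Gamma(Y)\le x\quad\text{or}\quad\Gamma(Y)\le|Y|-b-1\qquad\text{for each }Y\subseteq X. \tag{14}$$
By Lemma 11, any $K$ vertices of $w_0+\Gamma$ span weight at most $E_m(K)+x$ or at most $F_m(K)-b-1$. Both numbers equal $s$. So $w_0+\Gamma$ is $(K,s)$-sparse, with total weight $E_m(N)+\Gamma(X)$. We use two choices of $\Gamma$.

*A forest.* On $K'-1=x+b$ vertices place $b$ trees, each with $\ell$ or $\ell+1$ edges and with $x$ edges in total. Cover the other $N'-K'+1$ vertices by as few disjoint trees with at most $\ell+1$ vertices as possible. Any $b$ trees have at most $x$ edges. If $Y$ meets more than $b$ trees, then $\Gamma(Y)\le|Y|-b-1$. Hence (14) holds, and
$$\Gamma(X)=x+\Big\lfloor\frac{\ell(N'-K'+1)}{\ell+1}\Big\rfloor .$$

*Two stars.* Cover $\min\{N',2x+2\}$ vertices by two disjoint stars with at most $x$ leaves each, and join the centers with weight $1-b$. If $Y$ contains both centers, then $\Gamma(Y)\le|Y|-b-1$. Otherwise $\Gamma(Y)\le x$. Hence (14) holds, and
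$$\Gamma(X)=\min\{N',2x+2\}-b-1=x+\min\{N'-K',\,x+1-b\}.$$

This proves (4). In both choices every weight of $\Gamma$ is at least $1-b\ge2-K'$. Under (13), the graph $w_0+\Gamma$ is therefore a multigraph. ∎

**Remark.** For fixed $K$ and $s$, the theorem identifies the linear term in (2):
$$\mathrm{ex}_{\mathbb Z}(N,K,s)=m\binom N2+\frac1q\Big(\frac{q-1}2+\frac{\ell}{\ell+1}\Big)N+O(1).$$

**Theorem 13.** *Every $[n,k,d]$ LRC with $r<k$ satisfies $d\le\tilde d$, where*
$$\tilde d=\begin{cases}d^*,& n_2\le \mathrm{ex}_{\mathbb Z}(n_1,k_1,k_2),\\ d^*-1,& n_2> \mathrm{ex}_{\mathbb Z}(n_1,k_1,k_2),\end{cases} \tag{15}$$
*and $\mathrm{ex}_{\mathbb Z}$ is given by (4).*

*Proof.* Combine (1), Lemma 3, the inequality $\mathrm{ex}_{\mathbb N}\le\mathrm{ex}_{\mathbb Z}$, and Theorem 12. ∎

### B. Improvements of the Bound

*1) Comparison with Prakash et al.'s bound.* In our notation, the bound of [6] sets $\tau_{n_1}=n_2$ and $\tau_{j-1}=\tau_j-\lfloor2\tau_j/j\rfloor$. It excludes $d^*$ when $\tau_{k_1}>k_2$.

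A weighted graph on $j$ vertices with weight at least $\tau_j$ has $j-1$ vertices spanning weight at least $\tau_{j-1}$. To see this, lower the total weight to $\tau_j$ and delete a vertex of least degree. So $\tau_{k_1}>k_2$ implies $n_2>\mathrm{ex}_{\mathbb Z}(n_1,k_1,k_2)$, and (15) is never weaker.

It can be strictly stronger. For $(n,k,r)=(345,234,42)$ we have $(n_1,n_2,k_1,k_2)=(9,42,6,18)$. The recursion gives $42,33,25,18$ and allows $d^*=107$. But (4) gives $\mathrm{ex}_{\mathbb Z}(9,6,18)=41$, so $d\le106$.

*2) Comparison with Wang and Zhang's bound.* If $n_2\ge n_1$, a single connected component is feasible in the integer program of [7]. As a result, that program cannot exclude $d^*$ when $k_2\ge k_1-1$, whereas (15) can, as the preceding example shows.

For $n_2<n_1$, the bound of [7] is exact and can be better than (15). For example, it excludes $d^*$ at $(n_1,n_2,k_1,k_2)=(8,5,6,3)$, although $\mathrm{ex}_{\mathbb Z}(8,6,3)=5$. So some condition is needed for (15) to be tight.

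## V. Code Construction

### A. An Explicit Code Construction

Let $f(Z)=\sum_{i=0}^{k-1}f_iZ^{2^i}$ be a nonzero polynomial over a field of characteristic $2$. It is $\mathbb F_2$-linear and has at most $2^{k-1}$ roots. So it cannot vanish on $k$ elements that are linearly independent over $\mathbb F_2$.

**Construction 1.** Start from any multigraph on $[n_1]$ with exactly $n_2$ edges.

- Create one coordinate for each edge. For each vertex $v$, create $r+1-\deg v$ private coordinates. This number is positive because $n_2\le r$, and there are $n$ coordinates in all.
- Let $R_v$ consist of the private coordinates of $v$ and the edges at $v$. Let $H$ be the binary $n_1\times n$ matrix whose rows are the indicator vectors of the sets $R_v$. The private coordinates show that $H$ has rank $n_1$.
- Identify the quotient of $\mathbb F_2^n$ by the row space of $H$ with $\mathbb F_{2^{n-n_1}}$, as vector spaces over $\mathbb F_2$. Let $\omega_1,\dots,\omega_n$ be the images of the unit vectors.
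- Encode $(f_0,\dots,f_{k-1})\in\mathbb F_{2^{n-n_1}}^k$ as $(f(\omega_1),\dots,f(\omega_n))$.

The elements $\omega_j$ span a space of dimension $n-n_1\ge k$, so the code has dimension $k$. Each $R_v$ has $r+1$ elements and $\sum_{j\in R_v}\omega_j=0$, so the code has locality $r$.

**Theorem 14.** *The code of Construction 1 has distance at least $d^*-1$. If the multigraph is $(k_1,k_2)$-sparse, the distance is $d^*$.*

*Proof.* For $J\subseteq[n]$, let $W_J=\{\alpha\in\mathbb F_2^{n_1}:\operatorname{supp}(\alpha H)\subseteq J\}$. The elements $\omega_j$ with $j\in J$ have rank $|J|-\dim W_J$ over $\mathbb F_2$. Lemma 17 in Appendix C shows that this rank is at least $k$ when $|J|=k+k_1$. In the sparse case it shows the same when $|J|=k+k_1-1$. No nonzero codeword vanishes on such a set $J$. Together with (1), this proves both statements. ∎

### B. Parameters for Which the Bound Is Attained

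**Theorem 15.** *Let $r<k\le nr/(r+1)$. If $(k_1,k_2)$ or $(n_1,n_2)$ is admissible, then $D(n,k,r)=\tilde d$, and Construction 1 attains this distance. In particular, this holds if $k_2\ge(k_1-2)\binom{k_1}2$ or $n_2\ge(n_1-2)\binom{n_1}2$.*

*Proof.* If $n_2>\mathrm{ex}_{\mathbb Z}(n_1,k_1,k_2)$, apply Theorems 13 and 14 with any multigraph. Now suppose $n_2\le\mathrm{ex}_{\mathbb Z}(n_1,k_1,k_2)$. It suffices to find a $(k_1,k_2)$-sparse multigraph on $n_1$ vertices with at least $n_2$ edges, since surplus edges can be deleted. If $(k_1,k_2)$ is admissible, Theorem 12 provides one.

Suppose that $(n_1,n_2)$ is admissible. Let $m_0$ be its slope, and let $m$ be the slope of $(k_1,k_2)$. By (11), $n_2\le F_m(n_1)-2$. Hence $m_0\le m$.

If $m=m_0$, then $(k_1,k_2)$ is admissible too, because $k_1\le n_1$.

If $m>m_0$, take the graph of Lemma 11 for $m_0$ on $n_1$ vertices, and add a path through all of $X$. By (13) this is a multigraph. By (12) it has $F_{m_0}(n_1)-1>n_2$ edges. By property 2 of Lemma 11, any $k_1$ vertices span at most $F_{m_0}(k_1)-1\le E_m(k_1)\le k_2$ edges. ∎

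The cubic condition allows for the worst continued fraction. For most slopes much less is needed. We use the following estimate of Yao and Knuth [16]: for $i\ge2$, the partial quotients of the fractions $j/i$, $1\le j\le i$, have total sum $O(i\log^2i)$.

**Corollary 16.** *Fix $r\ge1$ and $N\ge2$. For all but $O(\sqrt r\,N\log N)$ of the $r+1$ lengths $n$ with $n_1=N$, we have $D(n,k,r)=\tilde d$ for every $k$ with $r<k\le nr/(r+1)$. The implied constant is absolute.*

*Proof.* By Theorem 15, it suffices to count the integers $s\in[0,r]$ for which $(N,s)$ is not admissible. Put $M=\binom N2$, and consider a block $aM\le s<(a+1)M$ with $a$ an integer.

The slopes of these pairs lie in $[a,a+1)$. By (12), each rational in this interval with denominator $q$ occurs $\lfloor(N-1)/q\rfloor$ times. So the slopes, with multiplicity, are the numbers $a+j/i$ with $0\le j<i\le N-1$.

By [16], the average of $h(\lceil m\rceil-m)$ over the block is $O(\log^2N)$. The average of $\lceil N/q\rceil-2$ is at most $M^{-1}\sum_{q<N}q(N/q)^2=O(\log N)$. Thus the right side of (13), which is nonnegative, has average at most some $\Lambda=O(\log^2N)$.

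For $a\ge1$, Markov's inequality bounds the number of inadmissible values in the block by $M\min\{1,\Lambda/a\}\le M\sqrt{\Lambda/a}$. The blocks with $1\le a\le r/M$ therefore contribute at most $2\sqrt{\Lambda Mr}$. The block $a=0$ contributes at most $\min\{M,r+1\}\le\sqrt{M(r+1)}$. ∎

Since $n_1\le2n/r$, the exceptional fraction of lengths is $O(n\log n/r^{3/2})$.

## VI. Conclusions

We have determined the Turán number $\mathrm{ex}_{\mathbb Z}(N,K,s)$ for all $N\ge K\ge2$ and all $s$. An extremal graph is always obtained from a Füredi–Kündgen graph by adding either a forest or two stars with joined centers. The formula gives the largest minimum distance of LRCs for all dimensions when $n_2\ge(n_1-2)\binom{n_1}2$, and at almost all lengths when $r$ is much larger than $(n\log n)^{2/3}$.

Two problems remain. When neither $(n_1,n_2)$ nor $(k_1,k_2)$ is admissible, $D(n,k,r)$ is still unknown in general, and this range contains the girth problem. We also do not know whether the optimal codes exist over fields of polynomial size.

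## Appendix A: Proof of Proposition 9

Write $a(I)$, $a(I,J)$ and $a(i,J)$ for sums of the $a_{ij}$, with the same conventions as for $w$. Put $\bar I=[g]\setminus I$ and
$$L=\ell+1,\qquad e=c([g])-b\ge1,\qquad \Delta=u([g])-x .$$
Note that $Lb>x$. Suppose the proposition fails, so that
$$\Delta>\ell e\qquad\text{and}\qquad\Delta>x+1-b. \tag{16}$$
Choose a counterexample with $g$ least and, subject to that, with $a([g])$ least. Since $c([g])\ge2$, we have $g\ge2$.

**Step 1: Reductions.** Suppose some $c_i\le0$. If $a_{ij}>0$ for some $j$, raise $c_i$ by one and lower $a_{ij}$ by one. No $c(I)$ decreases and $c([g])$ is unchanged, so (10) and (16) still hold. If all $a_{ij}=0$, merge $i$ with another index by adding their data. Either operation contradicts minimality. So all $c_i=1$, and
$$c(I)=|I|+a(I).$$
In particular, $c$ is strictly increasing under inclusion.

Put $z_i=t_i-2-a(i,[g])$. Expanding (9) gives
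$$u([g])-u(\bar T)=z(T)+c(T)\qquad\text{for all }T\subseteq[g]. \tag{17}$$
If $z_i<0$, then $u([g]-i)\ge u([g])>x$. By (10), $c([g]-i)>b$, so $[g]-i$ is a smaller counterexample. Hence all $z_i\ge0$.

**Step 2: Good sets.** Call $T\subseteq[g]$ *good* if it is inclusion-minimal with $c(\bar T)\le b$, and
$$\delta_j:=L\big(1+a(j,\bar T)\big)-t_j\ge0\qquad\text{for all }j\in T .$$
Let $T$ be good, and put $\sigma=b-c(\bar T)\ge0$. Then $T\neq\emptyset$, and minimality gives
$$a(j,\bar T)\ge\sigma\qquad\text{for all }j\in T. \tag{18}$$

Define $G(I)=u(I)-\ell c(I)=t(I)-Lc(I)$. By (10), $G(\bar T)\le x-\ell(b-\sigma)$. By (16), $G([g])\ge x-\ell b+1$. Therefore
$$\delta(T)+La(T)=G(\bar T)-G([g])\le\ell\sigma-1. \tag{19}$$
So the existence of a good set forces $\ell\ge1$, $\sigma\ge1$ and $a(T)\le\sigma-1$. It follows that
$$c(J)\le1+(|J|-1)\sigma\qquad\text{for all nonempty }J\subseteq T. \tag{20}$$
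Indeed, this is clear for $|J|=1$, and otherwise $a(J)\le\sigma-1\le(|J|-1)(\sigma-1)$. By (18) and (20),
$$e=c(T)+a(T,\bar T)-\sigma\ge c(T)+(|T|-1)\sigma\ge2c(T)-1. \tag{21}$$

**Step 3: If $T$ is empty or good, then some good set is disjoint from $T$.** Among the supersets of $T$ that maximize $G$, let $Q$ be inclusion-minimal. Put $U=Q\setminus T$. Comparing $Q$ with $Q-i$ and $Q+j$ gives
$$t_i\ge L\big(1+a(i,Q)\big)+1\quad(i\in U),\qquad t_j\le L\big(1+a(j,Q)\big)\quad(j\notin Q). \tag{22}$$
If $c(Q)\le b$, choose an inclusion-minimal $T'\subseteq\bar Q$ whose complement has $c\le b$. This complement contains $Q$, so $T'$ is good by (22).

It remains to exclude $c(Q)>b$. In that case list the elements of $Q$, with those of $U$ first. Let $B$ be the longest initial segment with $c(B)\le b$, and let $j$ be the next element. Then $c(B)+a(j,B)\ge b$. We claim that
$$\xi:=t(B)-(L+1)c(B)-La(j,B)\ge0 .$$
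The claim gives $u(B)\ge L\big(c(B)+a(j,B)\big)\ge Lb>x$, contrary to (10).

*Case 1.* $B\subseteq U$. By (22), $t(B)\ge(L+1)|B|+2La(B)+La(j,B)$. Since $2L\ge L+1$, we get $\xi\ge0$.

*Case 2.* $B=U\cup J$ with $\emptyset\ne J\subset T$. Then $T$ is good and $j\in T$. By (22) and the definition of $\delta$,
$$t(U)\ge(L+1)c(U)+La(U,J)+La(j,U),$$
$$t(J)=L|J|+La(J,\bar T)-\delta(J).$$
Also $c(B)=c(U)+c(J)+a(U,J)$. Substituting these,
$$\xi\ge La(J,\bar T)-a(U,J)-c(J)-\big(\delta(J)+La(J+j)\big).$$
Since $U\subseteq\bar T$, we have $a(U,J)\le a(J,\bar T)$. Now (18), (19) and (20) give
$$\xi\ge\ell\sigma|J|-c(J)-(\ell\sigma-1)\ge(\ell-1)\sigma(|J|-1)\ge0 .$$

**Step 4: Conclusion.** Applying Step 3 twice gives two disjoint good sets $T$ and $T'$. By (10) and (17), $z(T)+c(T)\ge\Delta$, and likewise for $T'$. By (21), $c(T)+c(T')\le e+1$. Finally, all $z_i\ge0$, and (17) gives $z([g])=x+\Delta-b-e$. Hence
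$$2\Delta\le z([g])+e+1=x+\Delta-b+1 .$$
This contradicts the second inequality in (16). ∎

## Appendix B: Proof of Lemma 11

Adding an integer $a$ to every weight turns a graph with properties 1 and 2 for $m$ into one for $m+a$. So it suffices to find, for $m=-\theta$ with $\theta=p/q\ge0$ in lowest terms, a graph with properties 1 and 2 whose weights are at least $-h(\theta)$. We use induction on $p+q$.

If $\theta=0$, take all weights zero and $X=V$. If $\theta\ge1$, subtract $1$ from every weight of the graph for $\theta-1$.

Let $0<\theta<1$, and put $\theta'=p/(q-p)$, so that $1/\theta=1/\theta'+1$. The numbers $-E_{-\theta}(j)$ and $-F_{-\theta}(j)$ are the partial sums of the nondecreasing sequences
$$\big(\lfloor\theta i\rfloor\big)_{i\ge0}\qquad\text{and}\qquad\big(\lceil\theta i\rceil-1\big)_{i\ge0},$$
all of whose terms are at least $-1$. For an integer $j\ge0$, the numbers of terms less than $j$ are $\lceil j/\theta\rceil$ and $\lfloor j/\theta\rfloor+1$, respectively. Each count exceeds the corresponding count for $\theta'$ by exactly $j$. So each sequence for $\theta$ is obtained by merging the corresponding sequence for $\theta'$ with $0,1,2,\dots$. Therefore, for all $i,j\ge0$,
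$$E_{-\theta'}(i)-\binom j2\le E_{-\theta}(i+j),\qquad F_{-\theta'}(i)-\binom j2\le F_{-\theta}(i+j). \tag{23}$$

Merge $(\lfloor\theta'i\rfloor)_{i\ge0}$ with $0,1,2,\dots$, breaking ties in favor of the former sequence. Suppose that $N_0$ of the first $N$ terms come from the former. Take the graph for $\theta'$ on $N_0$ vertices, with its set $X$. Add $N-N_0$ new vertices, joined to each other with weight $-1$ and to the old vertices with weight $0$.

Property 1 holds by the choice of $N_0$, and property 2 follows from (23). The weights are at least $-h(\theta)$, because $h(\theta)=h(\theta')\ge1$.

It remains to count $X$. The term of index $(q-p)j$ in the sequence for $\theta'$ is its first term equal to $pj$. In the merged sequence it is preceded by exactly $\lceil pj/\theta\rceil=qj$ terms. Thus $(q-p)j<N_0$ if and only if $qj<N$. Hence $|X|=\lceil N_0/(q-p)\rceil=\lceil N/q\rceil$. ∎

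## Appendix C: The Rank of the Evaluation Points

**Lemma 17.** *In Construction 1, if $|J|=k+k_1$, then $\dim W_J\le k_1$. If the multigraph is $(k_1,k_2)$-sparse and $|J|=k+k_1-1$, then $\dim W_J\le k_1-1$.*

*Proof.* For a subspace $W\subseteq\mathbb F_2^{n_1}$, let $I\subseteq[n_1]$ be its support. Let $\zeta$ be the size of the support of $\{\alpha H:\alpha\in W\}$. It suffices to show that $\zeta>k+k_1$ when $\dim W=k_1+1$, and that $\zeta\ge k+k_1$ when $\dim W=k_1$ and the multigraph is sparse. Recall that $k+k_1=k_1(r+1)-k_2$.

Let $\epsilon$ be the number of edges $vv'$ inside $I$ such that $\alpha_v=\alpha_{v'}$ for all $\alpha\in W$. These are the only coordinates of $\bigcup_{v\in I}R_v$ on which every $\alpha H$ vanishes. So
$$\zeta=|I|(r+1)-w(I)-\epsilon,\qquad \epsilon\le w(I)\le n_2\le r .$$

*Case 1.* $|I|\ge k_1+2$. Then $\zeta\ge k_1(r+1)+2$.

*Case 2.* $|I|=\dim W$. Then $W=\mathbb F_2^I$ and $\epsilon=0$. If $\dim W=k_1+1$, this gives $\zeta\ge k_1(r+1)+1$. If $\dim W=k_1$, sparseness gives $\zeta\ge k_1(r+1)-k_2$.

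*Case 3.* $\dim W=k_1$ and $|I|=k_1+1$. Then $W$ is a hyperplane of $\mathbb F_2^I$, so at most one pair $vv'$ satisfies $\alpha_v=\alpha_{v'}$ throughout $W$. This pair lies in a set of $k_1$ vertices, so $\epsilon\le k_2$. Hence $\zeta\ge(k_1+1)(r+1)-r-k_2>k+k_1$. ∎
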